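# Sharp Resource Thresholds for Opening and Protecting Service Centers with Oracle Access to Subset-Closed Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Delivering vaccines in an insecure area requires deciding both which centers to open and how to guard them. We study this Stackelberg game against a quantal response adversary when a security team may follow any subset-closed family of schedules containing the singletons, accessed through best response oracles. We ask how many teams an efficient algorithm needs in order to match the best plan for one team. With $n$ candidate centers and bounds on the number of open centers, the threshold is $(1+o(1))\ln n$. If every region must also receive a center, the worst-case threshold is $(\frac12+o(1))\ln^2 n$. This second result uses randomization and an oracle for schedules that visit each region at most once. For payoffs in $[0,1]$, our algorithms lose an additive $\epsilon$ and run in time polynomial in the input size, $1/\epsilon$ and the rationality parameter. The lower bounds are unconditional in the oracle model and already hold for rationality parameter $n$. For one region we also prove a sharp minimax inequality for discrete and continuous decisions: about $\ln n$ teams close the Lagrangian duality gap of every separable objective on a finite grid of coverage levels.

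## 1 Introduction

A vaccination campaign in a conflict zone can run only some of its possible sites, and it cannot guard all of those at once. Mai and Sinha [18] modeled this as a Stackelberg game in which the defender chooses the targets as well as their protection. They gave an approximate integer program and a polynomial time heuristic that exchanges a discrete maximum with a continuous minimum. The exchange is valid under a uniqueness condition that can fail. They also proposed carrying target selection over to existing security games.

Those games usually have scheduling constraints, since a patrol or an escort protects a structured set of targets. For fixed targets and a rational adversary, Xu [25] showed that a best response oracle for the schedules suffices to compute an equilibrium. We determine what remains of this principle when the defender also selects the targets. We measure the loss in security resources. Call the whole force of the original game one *team*. How many teams does an efficient algorithm need in order to do as well as an optimal planner with one?

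Our *first contribution* is a general minimax inequality. Suppose that only the number of open centers is constrained. For any separable objective on a finite grid, the value obtained after exchanging max and min is attained by an actual plan with $\ln n+O(\sqrt{\ln n})$ teams. This needs no uniqueness, concavity or monotonicity. It holds for every subset-closed schedule family containing the singletons, even if the coverage polytope has exponentially many facets.

Our *second contribution* handles the fairness requirement of [18] that each of $L$ regions receives a center. Given also an oracle for schedules that visit each region at most once, a randomized algorithm uses $\frac12\ln^2L+O(\log n)$ teams. All constraints on the open centers hold exactly.

Our *third contribution* shows that both leading constants are optimal in the oracle model. Below either threshold by any constant factor, there are games on which even $\exp(n^{\kappa})$ oracle calls, for some $\kappa>0$, cannot avoid losing almost the whole payoff range. These games have general schedules and rationality parameter $n$. *Proofs omitted from the main text appear in the appendix.*

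In summary, under the schedule and oracle assumptions above, we obtain:

1. A minimax inequality for one region with the optimal resource factor $(1+o(1))\ln n$.
2. Algorithms that come within $\epsilon$ of the one-team equilibrium utility, in time polynomial in the input size, $1/\epsilon$ and the rationality parameter.
3. Oracle lower bounds that fix the thresholds at $\ln n$ without regional fairness and $\frac12\ln^2n$ with it.

### 1.1 Related Work

**Stackelberg Security Games.** The complexity of scheduling constraints was studied in [17, 25]. Algorithms for quantal response adversaries include convex reformulations, piecewise linear approximations and cutting planes [9, 26, 27]. Bhattacharya, Conitzer and Munagala [6] give a logarithmic approximation for the cost of resources that achieve prescribed coverage probabilities. All these works fix the targets in advance. The closest model is that of [18], which is related to joint assortment and pricing [20, 24].

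**Duality Gaps.** The Shapley–Folkman lemma [21] bounds the duality gap of a separable problem in terms of the number of coupling constraints [4, 23]. Recent refinements use smoothness or randomness [11, 15]. Our bound is instead on resources and does not depend on the number of constraints.

**Covering and Rounding.** With listed schedules and threshold objectives, our problem resembles a covering linear program in which some constraints may be violated. The approximation ratio in [1, 16] for such programs is the number of allowed violations plus one. Squared logarithms also arise for group Steiner trees [14], and cost-preserving rounding is studied in [7].

We use several known techniques: wrap-around scheduling [19], exponential clocks [8], attenuation of acceptance probabilities [2], sparse approximation of mixed strategies [3], random instances with many scales [10], and hiding a planted solution from an oracle [5, 22].

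## 2 Model and Problem Formulation

**Action spaces.** The candidate centers $\mathcal K=\{1,\dots,n\}$, $n\ge2$, are partitioned into regions $\mathcal K_1,\dots,\mathcal K_L$. For integers $1\le N_P\le C$, the defender opens a set from
$$F(\mathcal K)=\{S\subseteq\mathcal K:\ N_P\le|S|\le C,\ \ S\cap\mathcal K_l\neq\emptyset\ \text{ for all } l\},$$
which we assume is nonempty. When $L=1$, only the cardinality bounds matter.

A team protects a *schedule* from a family $\mathcal E\subseteq2^{\mathcal K}$. Throughout, **$\mathcal E$ is closed under subsets and contains every singleton.** With $\alpha$ teams, the defender uses a lottery over unions of $\alpha$ schedules. Let $P_\alpha\subseteq[0,1]^n$ be the polytope of the resulting marginal coverage vectors.

**Utilities.** An attack on an open center $j$ gives the defender $U^d_j(x_j)$ and the adversary $U^a_j(x_j)$. These are affine maps from $[0,1]$ to $[0,1]$, nondecreasing and nonincreasing respectively. For rationality $\lambda\ge0$, let $N_j(x_j)=e^{\lambda U^a_j(x_j)}$. Under quantal response, the defender receives
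$$\mathcal F(S,x)=\frac{\sum_{j\in S}N_j(x_j)\,U^d_j(x_j)}{\sum_{j\in S}N_j(x_j)}.$$

**Stackelberg equilibrium.** The equilibrium utility with $\alpha$ teams is
$$\mathsf{OPT}_\alpha=\max\{\mathcal F(S,x): S\in F(\mathcal K),\ x\in P_\alpha\}.$$

**Oracles.** Given nonnegative weights on the centers, the *best response oracle* returns a schedule of maximum weight. The *regional oracle* does the same among schedules with at most one center in each region. Let $P^\circ$ be the convex hull of the indicator vectors of these restricted schedules. Both oracles are easy to implement if the maximal schedules are listed. By the equivalence of optimization and separation [13], they let us solve linear programs involving $P_1$ and $P^\circ$, and decompose points of these polytopes into lotteries, in polynomial time.

**Comparison with the original model.** For positive integers $m$ and $\beta_l$, the game of [18] is the case $\mathcal E=\{E:|E|\le m,\ |E\cap\mathcal K_l|\le\beta_l\ \forall l\}$. Such caps are part of the schedule family here, so they apply to each team separately.

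**Combining teams.** The polytope $P_\alpha$ is down-closed. If $x\in P_\alpha$ and $x'\in P_{\alpha'}$, their coordinatewise maximum lies in $P_{\alpha+\alpha'}$. One team can give every center coverage $1/n$.

A *slot* is a schedule together with a length in $(0,1]$. Slots of total length at most $\alpha$ can be run by $\alpha$ teams, as in [19]. Lay them end to end in $[0,\alpha)$, draw $\omega$ uniformly from $[0,1)$, and let team $i$ run the slot containing $i-1+\omega$. Each slot is then run with probability equal to its length.

We build a coverage vector $\bar x$ by these operations, and call a level $d$ *secured* at $j$ if $d\le\bar x_j$. By Carathéodory's theorem, the underlying lotteries can be kept of polynomial size.

## 3 Guaranteed Utility with One Region

### 3.1 Common Separable Transformation

Let $\Lambda\subset[0,1]$ be a finite set of levels containing $0$, with least positive element $d_{\min}$. For arbitrary functions $g_j:\Lambda\to\mathbb R$, define
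$$V_\alpha(g)=\max\Big\{\sum_{j\in S}g_j(x_j):\ S\in F(\mathcal K),\ x\in P_\alpha\cap\Lambda^n\Big\}.\tag{SepOPT}$$
As in [18], Dinkelbach's transformation [12] reduces the game to this problem.

**Lemma 1.** *Let $\epsilon\in(0,1)$, and let $\Lambda$ consist of the multiples of $1/\lceil4(1+\lambda)/\epsilon\rceil$ in $[0,1]$. Suppose a procedure finds, for any rational $g$, an $\alpha$-team solution of value at least $V_1(g)$. Then $O(1/\epsilon)$ calls to it yield $S\in F(\mathcal K)$ and $x\in P_\alpha$ with $\mathcal F(S,x)\ge\mathsf{OPT}_1-\epsilon$. The additional time is polynomial in the input size, $\lambda$ and $1/\epsilon$.*

Let $z_{jd}$ indicate that center $j$ is opened with coverage level $d$. The fractional selections form the polytope
$$Q=\Big\{z\ge0:\ \sum_dz_{jd}\le1\ \ \forall j,\quad \sum_{j\in\mathcal K_l}\sum_dz_{jd}\ge1\ \ \forall l,\quad N_P\le\sum_{j,d}z_{jd}\le C\Big\}.$$
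These are integer bounds on a laminar family, so $Q$ is integral. Write $g\cdot z=\sum_{j,d}g_j(d)z_{jd}$.

Both of our algorithms end with the same **final step**. Given $z\in Q$ supported on secured levels, maximize $g$ over the face of $Q$ on which all unsecured variables vanish. An optimal vertex gives a set $S\in F(\mathcal K)$ and levels $x\le\bar x$ of value at least $g\cdot z$.

We also use a constructive form of the Shapley–Folkman lemma.

**Lemma 2.** *Let $Y_1,\dots,Y_r$ be random vectors in $\mathbb R^2$, each determined by a finite sequence of independent draws from explicit finite distributions. One can choose a convex combination $y_b$ of outcomes of each $Y_b$ such that $\sum_by_b=\sum_b\mathbb EY_b$, using at most $r+2$ outcomes in total. This takes polynomial time if the sequences have polynomial length and expectations conditional on a prefix can be computed in polynomial time.*

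### 3.2 A General Minimax Inequality

Put a price $p_j$ on coverage at center $j$, and minimize over prices before selecting the centers. This gives the analogue, for general schedules, of the switched problem in [18]:
$$W(g)=\min_{p\ge0}\ \max_{S\in F(\mathcal K)}\ \max_{x\in\Lambda^n}\Big[\sum_{j\in S}\big(g_j(x_j)-p_jx_j\big)+\max_{E\in\mathcal E}\sum_{j\in E}p_j\Big].$$

**Theorem 1.** *Let $L=1$ and $T=\min\{n,2/d_{\min}\}$. There is an integer $\alpha=\ln T+O(\sqrt{\ln T})$, with an absolute implied constant, such that every $g$ satisfies*
$$V_1(g)\le W(g)\le V_\alpha(g).$$
*For rational data, an $\alpha$-team solution of value at least $W(g)$ can be found in deterministic polynomial time with the best response oracle.*

The proof rests on a rounding lemma that preserves two linear quantities exactly. They will be the number of open centers and the objective.

**Lemma 3.** *Let $\mu$ be an explicit lottery over schedules with marginals $x$, and let $T\ge2$. Each center $j$ has finitely many items $o$, with levels $d_o\in[0,1]$ and vectors $a_o\in\mathbb R^2$. Let $\pi$ give a probability distribution on the items of each center $j$, with mean level at most $x_j$.*

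*In time polynomial in the input size and $T$, one can find new distributions $\pi'$ and a vector $\bar x\in P_\alpha$, with $\alpha=\ln T+O(\sqrt{\ln T})$, such that*

- $\sum_o\pi'_oa_o=\sum_o\pi_oa_o$, *and*
- *every item $o$ of center $j$ with $\pi'_o>0$ has $d_o\le\max\{\bar x_j,1/T\}$.*

*Proof.* **Reduction to two items.** Move $\pi$ to a vertex of the polytope of distributions with the same mean levels and the same sum $\sum_o\pi_oa_o$. A center with at least three supported items admits a nonzero perturbation that preserves its total probability and its mean level. Three such perturbations have a nontrivial combination that also preserves the sum in $\mathbb R^2$. So at most two centers have more than two supported items. Give each of them its own team.

Let one further team play $\mu$. Every center $j$ that still violates the conclusion has exactly two supported items. The lower one has level at most $x_j$ and is secured. The upper one has level $d_j>1/T$ and probability $u_j$, where
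$$u_jd_j\le x_j.\tag{1}$$
Let $\Delta_j$ be the vector of the upper item minus that of the lower item. It suffices to find $u'_j\in[0,1]$ with $\sum_ju'_j\Delta_j=\sum_ju_j\Delta_j$, and to secure $d_j$ whenever $u'_j>0$. Put $B=\max\{2,\lceil\sqrt{\ln T}\rceil\}$ and $\theta=1+1/B$.

**Large probabilities.** If $u_j>1/B$, then
$$1-(1-x_j)^{2B}\ge w:=\min\{u_j,d_j\}.\tag{2}$$
For $w\le\frac12$, (1) gives $x_j\ge w/B$, so $(1-x_j)^{2B}\le e^{-2w}\le1-w$. For $w>\frac12$, it gives $x_j\ge w^2$, and $(1-w^2)^4\le2(1-w)(3/4)^3\le1-w$.

Add $2B$ teams that play $\mu$ independently. By (2), they secure $d_j$ whenever $u_j>1/B$ and $d_j\le u_j$. For these centers keep $u'_j=u_j$. The centers with $1/B<u_j<d_j$ form group $0$, and for them we set $t_j=2B$.

**Small probabilities.** For $b\ge1$, group $b$ consists of the centers with $u_j\le1/B$ and $e^{-bB}<d_j\le e^{-(b-1)B}$. At most $1+(\ln T)/B$ of these groups are nonempty. For their centers set $t_j=\lceil\theta/d_j\rceil$.

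In every group,
$$h_j:=1-(1-x_j)^{t_j}\ge u_j.$$
For group $0$ this is (2). For the other groups it follows from (1) and $-\ln(1-u_j)\le u_j+u_j^2\le\theta u_j$.

**Sampling.** For each group, draw independent schedules $E_1,E_2,\dots$ from $\mu$, up to the largest $t_j$ in the group. Make $E_t$ a slot whose length is the largest $d_j$ among centers of the group with $t_j\ge t$. Call $j$ *hit* if it lies in one of the first $t_j$ draws. The slots secure $d_j$ at every hit center. Moreover,
$$\tilde u_j=\frac{u_j}{h_j}\,\mathbf 1[j\text{ is hit}]$$
lies in $[0,1]$ and has mean $u_j$.

The slots of group $0$ have total length at most $2B$. In group $b\ge1$, put $D=e^{-(b-1)B}$. A slot $t\ge2$ has length at most $\min\{D,\theta/(t-1)\}$ and satisfies $t-1<\theta e^B/D$. So the total length is at most
$$D+\int_0^{\theta e^B/D}\min\{D,\theta/s\}\,ds\le\theta(B+2).$$

**Choosing outcomes.** Apply Lemma 2 to the vectors $Y_b=\sum_{j\in\text{group }b}\tilde u_j\Delta_j$. Their conditional expectations are explicit. Let $u'$ be the resulting convex combinations of outcomes of $\tilde u$, and run the slots of every outcome used. The sum $\sum_ju_j\Delta_j$ is preserved, and $d_j$ is secured whenever $u'_j>0$.

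We run one outcome per group and at most two more. Their total length is at most
$$\Big(1+\frac{\ln T}B\Big)\theta(B+2)+O(B)=\ln T+O(\sqrt{\ln T}).$$
The earlier steps used $O(B)$ teams. ∎

*Proof of Theorem 1.* Since $Q$ is integral, linear programming duality gives
$$W(g)=\max\Big\{g\cdot z:\ z\in Q,\ x\in P_1,\ \sum_dd\,z_{jd}\le x_j\ \ \forall j\Big\}.\tag{3}$$
This program relaxes (SepOPT) with one team, so $V_1(g)\le W(g)$.

Take an optimal solution of (3). Give center $j$ an item of level $d$, probability $z_{jd}$ and vector $(1,g_j(d))$ for each $d\in\Lambda$. Put the remaining probability on a "closed" item with level $0$ and vector $(0,0)$. Lemma 3 produces $z'$ with the same count and value as $z$. Since $L=1$, we have $z'\in Q$.

The supported levels not yet secured are at most $1/T$, so they are either zero or at most $1/n$. One more team secures them. The final step completes the proof. ∎

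## 4 Guaranteed Utility with Regional Fairness

With many regions, preserving the total count is not enough, because every region needs a secured center. We first choose a *representative* in each region and then apply Lemma 3 to what remains.

**Theorem 2.** *For any $L$ and any rational data $\Lambda$ and $g$, a randomized algorithm with access to both oracles finds a solution of (SepOPT) with*
$$\alpha=\tfrac12\ln^2L+O(\log n)$$
*teams and value at least $V_1(g)$. Its output is always correct, and its expected running time is polynomial.*

### 4.1 Rounding the Representatives

**Lemma 4.** *Each center has finitely many items $o$, with levels $d_o\in[0,1]$ and vectors $a_o\in\mathbb R^2$. Let $\rho$ give a probability distribution on the items of each region. Let $\mu^\circ$ be an explicit lottery over schedules with at most one center per region, whose marginals satisfy $x^\circ_j\ge\sum_{o\text{ at }j}d_o\rho_o$.*

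*In expected polynomial time, one can find new regional distributions $\rho'$ with $\sum_o\rho'_oa_o=\sum_o\rho_oa_o$, and secure the level of every item in their support with $\frac12\ln^2L+O(\log n)$ teams.*

The proof runs a race in each region. At time $t$, about $Le^{-t}$ regions are unfinished, and only levels above the reciprocal of this number need shared slots. Those slots cost about $\ln L-t$ per unit time, which integrates to $\frac12\ln^2L$. A cheaper second stage then restores the two linear quantities exactly.

*Proof.* Discard items with $\rho_o=0$, and write $\Phi v=\sum_ov_oa_o$. Call an item *small* if its level is at most $1/n$. One team secures all small items.

**Step 1: the race.** Consider a Poisson process of arrivals at times $t\ge0$. Each arrival has a length $\ell\in[1/n,1]$, with intensity $\ell^{-2}d\ell$ plus a unit atom at $\ell=1$. Thus arrivals of length at least $d$ occur at rate $1/d$, for $d\in[1/n,1]$.

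Each arrival carries an independent schedule from $\mu^\circ$. For each center $j$ in that schedule, it *names* at most one item of $j$, choosing $o$ with probability $d_o\rho_o/x^\circ_j$. So it names $o$ with probability $d_o\rho_o$, and it names at most one item per region.

An item that is not small *fires* when it is named by an arrival of length at least $d_o$. This happens at rate $\rho_o$. A small item fires according to its own independent clock of rate $\rho_o$. Within a region, the firing processes are independent, since they use disjoint sets of marks. Hence the first firing in region $l$ occurs at an exponential time $\tau_l$ of mean one, and the item that fires, the *winner*, has distribution $\rho$. Let $Z$ be the indicator vector of the winners.

We buy two kinds of slots:

- every arrival with $t\le\ln L$ and $\ell\ge e^t/L$;
- a singleton slot of length $d_o$ for each winner $o$, in region $l$, with $d_o<e^{\tau_l}/L$.

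If a winner is not small and has $d_o\ge e^{\tau_l}/L$, then the arrival that fired it was bought. So all winners are secured.

The total length of the first kind has mean
$$\int_0^{\ln L}(1+\ln L-t)\,dt=\tfrac12\ln^2L+\ln L$$
and variance at most $2\ln L$. The total length of the second kind has mean at most
$$L\,\mathbb E\min\{1,e^{\tau_1}/L\}=1+\ln L.$$
By the inequalities of Chebyshev and Markov, with probability at least $3/4$ the total length is at most
$$\tfrac12\ln^2L+O(1+\ln L).\tag{4}$$

**Step 2: measuring the error.** Call a vector $v$ *admissible* if $|v_o|\le\rho_o$ for all $o$ and $v$ sums to zero in each region. The set $\mathcal Z=\{\Phi v:v\text{ admissible}\}$ is compact, convex and symmetric. We claim that for every $c\in\mathbb R^2$,
$$\mathbb E\,|c\cdot\Phi(Z-\rho)|\le2\max_{y\in\mathcal Z}c\cdot y.\tag{5}$$
Let $\xi_o$ be $c\cdot a_o$ minus its $\rho$-average over the region of $o$. The left side of (5) is at most $\sum_o\rho_o|\xi_o|$. Let $m_l$ be the $\rho$-average of $\operatorname{sgn}\xi_o$ in region $l$, and set $v_o=\rho_o(\operatorname{sgn}\xi_o-m_l)/2$ there. Then $v$ is admissible and $c\cdot\Phi v=\frac12\sum_o\rho_o|\xi_o|$. This proves (5).

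By (5), $\Phi(Z-\rho)$ lies in the span of $\mathcal Z$ almost surely. Let $\|\cdot\|$ be the norm on this span with unit ball $\mathcal Z$. Auerbach's lemma gives at most two linear functionals $c_i$, each bounded by $1$ on $\mathcal Z$, such that $\|y\|\le\sum_i|c_i\cdot y|$. Hence $\mathbb E\|\Phi(Z-\rho)\|\le4$. With probability at least $3/4$, there is therefore an admissible $v$ with
$$\Phi(Z-\rho)=-16\,\Phi v.\tag{6}$$

Events (4) and (6) hold together with probability at least $1/2$. Both can be checked exactly, the second by linear programming. So we simulate the race with enough precision to retain a constant success probability, and repeat until both hold.

Fix the resulting $Z$ and $v$, and put $\sigma=\frac{16}{17}(\rho+v)$. Then $0\le\sigma\le2\rho$, the vector $\sigma$ sums to $16/17$ in each region, and
$$\Phi\big(\sigma+\tfrac1{17}Z\big)=\Phi\rho.\tag{7}$$

**Step 3: removing the error.** Draw fresh independent schedules $E_1,\dots,E_{34n}$ from $\mu^\circ$. Give $E_1$ length $1$, and give $E_t$ length $\min\{1,34/(t-1)\}$ for $t\ge2$. The total length is $O(\log n)$. For an item $o$ that is not small, let $t_o=\lceil34/d_o\rceil\le34n$. The first $t_o$ slots have length at least $d_o$.

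In each region we distribute one unit of mass. First give each small item $o$ mass $\sigma_o$. Let $r_t$ be the undistributed mass before draw $t$, and define
$$\bar r_t=1-\sum_{o\text{ small}}\sigma_o-\sum_{o\text{ not small}}\sigma_o\frac{\min\{t-1,t_o\}}{t_o}\ \ge\ \frac1{17},$$
with both sums over the region. If $E_t$ contains a center $j$ of the region, give mass
$$r_t\cdot\frac{\sigma_o}{t_o\,x^\circ_j\,\bar r_t}$$
to each item $o$ of $j$ that is not small and has $t_o\ge t$. There is at most one such center. The fractions of $r_t$ given away sum to at most
$$\sum_{o\text{ at }j}2\rho_o\cdot\frac{d_o}{34}\cdot\frac{17}{x^\circ_j}\le1,$$
so the process is well defined. After the last draw, give the remaining mass to the region's winner from Step 1.

The draw $E_t$ is independent of $r_t$. By induction, $\mathbb Er_t=\bar r_t$, and item $o$ receives expected mass $\sigma_o/t_o$ in each of its $t_o$ draws. The resulting regional distributions $\tilde\rho$ therefore have mean $\sigma+Z/17$. Each item in their support is small, is a winner, or is secured by the new slots.

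Apply Lemma 2 to the single vector $\Phi\tilde\rho$. Its conditional expectations follow from the same linear recursion. We obtain a convex combination $\rho'$ of at most three outcomes, with $\Phi\rho'=\Phi\rho$ by (7). Running their slots takes $O(\log n)$ further teams. ∎

### 4.2 The Complete Algorithm

*Proof of Theorem 2.* Split each variable as $z_{jd}=\rho_{jd}+\varphi_{jd}$, where $\rho$ describes representatives and $\varphi$ describes the other open centers. Solve
$$\begin{aligned}
\max_{\rho,\varphi\ge0}\quad&g\cdot z\\
\text{subject to}\quad&z=\rho+\varphi\in Q,\qquad\sum_{j\in\mathcal K_l}\sum_d\rho_{jd}=1\ \ \forall l,\\
&x:=\Big(\sum_dd\,z_{jd}\Big)_j\in P_1,\qquad x^\circ:=\Big(\sum_dd\,\rho_{jd}\Big)_j\in P^\circ.
\end{aligned}\tag{RepOPT}$$
Its value is at least $V_1(g)$. Indeed, in a one-team solution we may designate one open center per region, and restricting the schedules to those centers shows that $x^\circ\in P^\circ$.

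Fix an optimal solution, and let $z_j,\rho_j,\varphi_j$ denote sums over $d$. Call $j$ *heavy* if $z_j>1/2$, and *light* otherwise.

**Representatives.** Give a light center one item for each $d$, with level $d$ and probability $\rho_{jd}$. Give a heavy center a single item, with level $0$ and probability $\rho_j$. For any regional distributions $\rho'$ on these items, let $\rho'_j$ be the mass at $j$, and define
$$z_{jd}(\rho')=\begin{cases}
\rho'_{jd}+(1-\rho'_j)\dfrac{\varphi_{jd}}{1-\rho_j},&j\text{ light},\\[3mm]
s_j\,\dfrac{z_{jd}}{z_j},\quad\text{where } s_j=\rho'_j+(1-\rho'_j)\dfrac{\varphi_j}{1-\rho_j},&j\text{ heavy},
\end{cases}$$
with $0/0=0$. This map is affine and sends $\rho$ to $z$. The total mass it puts at $j$ lies in $[\rho'_j,1]$, so $z(\rho')$ always satisfies the center and region constraints of $Q$.

The count and value of $z(\rho')$ are affine in $\rho'$. Apply Lemma 4 with their coefficients as the vectors $a_o$. We obtain $z(\rho')\in Q$ of value $g\cdot z$, and every level of a light center with $\rho'_{jd}>0$ is secured.

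**Remaining mass.** The rest of the mass at each center is a fixed weight times a distribution.

- At a light center, the weight is $1-\rho'_j$. The distribution picks level $d$ with probability $\varphi_{jd}/(1-\rho_j)$, and "closed" otherwise.
- At a heavy center, the weight is $s_j$. The distribution picks level $d$ with probability $z_{jd}/z_j$, and has no closed item.

In both cases the mean level is at most $2x_j$. Replacing these distributions by others on the same items preserves the center and region constraints.

Let $\mu$ be a lottery with marginals $x$. For any set of centers with $x_j>1/4$, some schedule in the support of $\mu$ contains a quarter of the set. So $O(\log n)$ greedily chosen schedules give all such centers coverage one.

For the other centers, the union of four independent draws from $\mu$ has marginals $1-(1-x_j)^4\ge2x_j$. Apply Lemma 3 to these centers with $T=n$, treating a union of four schedules as one schedule. The item of level $d$ has vector $(1,g_j(d))$ times the center's weight, and a closed item has vector zero. This uses $O(\log n)$ teams, including one for the levels at most $1/n$.

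The count and value are unchanged, so we have a point of $Q$ of value $g\cdot z$ supported on secured levels. The final step completes the proof. ∎

Lemma 1, Theorem 1 and Theorem 2 together give the guarantee for the game.

**Theorem 3.** *For every $\epsilon\in(0,1)$, one can compute $S\in F(\mathcal K)$ and $x\in P_\alpha$ with $\mathcal F(S,x)\ge\mathsf{OPT}_1-\epsilon$ in each of the following cases.*

1. *If $L=1$, a deterministic algorithm with the best response oracle uses $\alpha=\ln T+O(\sqrt{\ln T})$ teams, where $T=\min\{n,\,2\lceil4(1+\lambda)/\epsilon\rceil\}$.*
2. *For any $L$, a randomized algorithm with both oracles uses $\alpha=\frac12\ln^2L+O(\log n)$ teams.*

*The running time, expected in the second case, is polynomial in the input size, $\lambda$ and $1/\epsilon$.*

In the first case, fixed $\lambda$ and $\epsilon$ give a bound on the number of teams that is independent of $n$.

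## 5 Matching Lower Bounds

**Theorem 4.** *For every $\eta\in(0,\frac12)$ there is $\kappa>0$ such that the following holds for all large $n$. Consider games with at most $n$ centers and $\lambda=n$, in either of these settings:*

1. *$L=1$ and $\alpha\le(1-\eta)\ln n$;*
2. *$L$ is unrestricted and $\alpha\le(\frac12-\eta)\ln^2n$.*

*No randomized algorithm making at most $\exp(n^\kappa)$ calls to the two oracles can return, on every such game and with probability at least $2/3$, a pair $S\in F(\mathcal K)$, $x\in P_\alpha$ with*
$$\mathcal F(S,x)\ge\mathsf{OPT}_1-(1-\eta).$$
*In the first setting there are also instances of (SepOPT) with $V_\alpha(g)<W(g)$.*

Thus the leading constants in Theorems 1–3 cannot be improved. In the construction, centers need coverage at many different scales, and weight placed on a visible schedule is used efficiently only near one scale. A hidden set of centers can be protected at all scales by a single team, but the oracles almost never reveal it.

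The difficulty comes from selecting the centers. For fixed $S$, each function $N_j(x_j)(U^d_j(x_j)-\delta)$ is concave up to its maximum and nonincreasing afterwards. Since $P_1$ is down-closed, the Dinkelbach subproblem is then a concave maximization.

The regional oracle cannot be dropped from Theorem 3.

**Proposition 1.** *If only the best response oracle is available, the conclusion of Theorem 4 for unrestricted $L$ holds for all $\alpha\le n^{1/4}/5$.*

## 6 Conclusion

For subset-closed schedules given by oracles, we determined the worst-case number of teams needed to match an optimal choice of centers and coverage. It is asymptotically $\ln n$ under cardinality constraints and $\frac12\ln^2n$ under regional fairness. The first number is also the resource factor needed to justify exchanging max and min. The upper bounds use only separability, so they extend to other response models whose utility on a grid is a ratio of separable sums with positive denominator. The lower bounds concern general schedule families, and particular families may need far fewer teams. We leave open whether the squared logarithm is necessary when schedules are listed explicitly.

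## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Let $h$ be the grid spacing, and round an optimal coverage vector down to the grid. It stays in $P_1$. Each attack probability is multiplied by at least $e^{-\lambda h}$, and each defender payoff falls by at most $h$. So $\mathcal F$ falls by at most $(1+\lambda)h\le\epsilon/4$.

Replace each $N_j(d)$ by a rational number $\tilde N_j(d)\in[N_j(d),(1+\epsilon/4)N_j(d)]$. The resulting utility $\tilde{\mathcal F}$ differs from $\mathcal F$ by at most $\epsilon/4$ on the grid. For each multiple $\delta\in[0,1]$ of $1/\lceil4/\epsilon\rceil$, call the procedure with
$$g_j(d)=\tilde N_j(d)\big(U^d_j(d)-\delta\big).$$
A solution has nonnegative value exactly when $\tilde{\mathcal F}\ge\delta$. Hence some $\delta\ge\mathsf{OPT}_1-3\epsilon/4$ has $V_1(g)\ge0$, and its call returns a solution with $\tilde{\mathcal F}\ge\delta$. The returned solution with the largest $\tilde{\mathcal F}$ satisfies $\mathcal F\ge\mathsf{OPT}_1-\epsilon$. ∎

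### A.2 Proof of Lemma 2

Maintain nonnegative weights on prefixes of the $r$ sequences, subject to $r+2$ linear equations. The weights for each sequence sum to one, and the weighted sum of the conditional expectations equals $\sum_b\mathbb EY_b$. Start with the empty prefixes.

In each round, replace every incomplete prefix by all its one-draw extensions. Splitting its weight according to the distribution of that draw shows that the equations remain feasible. Now pass to a basic feasible solution, which has at most $r+2$ positive weights and polynomial encoding length. After as many rounds as the length of the longest sequence, all prefixes are complete. ∎

### A.3 Proof of Theorem 4

Fix an integer $J\ge100$, large in terms of $\eta$, and put
$$\gamma=1/J,\qquad p=\lceil\ln n\rceil^{-5},\qquad s=\lceil n^\gamma\rceil.$$
Asymptotic notation refers to $n\to\infty$ with $\gamma$ fixed. In both settings $\alpha\le\ln^2n$.

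**The public game.** A *band* is the set of integers in an interval $(n^a,n^b]$, for fixed $\gamma\le a<b\le1-4\gamma$. For a band, write $M=n^b$ and
$$H=\sum_{t\in\text{band}}\frac1{t+1}=(b-a)\ln n+o(1).$$
There are $n$ subsets of centers, called *columns*. Each ordinary center $j$ is assigned to a band and generated independently. It draws $t$ from the band with probability $1/((t+1)H)$ and gets *demand* $d_j=1/t$. It then joins each column independently with probability $pd_j$. Let $\Gamma_j$ be the set of columns containing $j$. There is also one *decoy* center, which has demand zero and belongs to no column.

The centers are grouped into *cells*, and the decoy is a cell by itself.

- **Setting 1.** There are $n-1$ ordinary centers, all in the band $(n^\gamma,n^{1-4\gamma}]$. Every cell is a singleton. Set $L=1$ and $N_P=k+1$, where $k=\lfloor(1-4\gamma)pn\rfloor$.
- **Setting 2.** The bands are $(n^{i\gamma},n^{(i+1)\gamma}]$ for $1\le i\le J-5$. Put $q=\lceil1/((1-3\gamma)p)\rceil$. Each band has $\lfloor n/(qJ)\rfloor=n^{1-o(1)}$ cells of $q$ centers. The cells are the regions, and $N_P=L$.

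In both settings, $C$ is the total number of centers. A *public schedule* is a set with at most one center per cell that is contained in the union of one column and at most $s$ further centers.

Call $j$ *alone* in a column if it is the only member of its cell there. Given the demands, this happens with probability $(1-o(1))pd_j$, independently across columns. Since $npd_j\ge pn^{4\gamma}$, Chernoff's bound shows that with probability $1-o(1)$,
$$\text{every }j\text{ is alone in at least }(1-\gamma)pd_jn\text{ columns}.\tag{8}$$

The decoy has $U^d=1$ and $U^a=1/2$. An ordinary center has
$$U^d_j=0,\qquad U^a_j(x_j)=\tfrac12\big(1+(1-\gamma/2)d_j-x_j\big).$$
Say that $x$ *serves* $j$ if $x_j\ge(1-\gamma)d_j$. An unserved center has $U^a_j>\frac12+\gamma d_j/4$, while a center with $x_j\ge d_j$ has $U^a_j\le\frac12-\gamma d_j/4$. Since $\lambda d_j\ge n^{4\gamma}$, two facts follow.

**(a)** If an open ordinary center is unserved, then $\mathcal F=o(1)$.

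**(b)** If the decoy is open and all open ordinary centers have $x_j\ge d_j$, then $\mathcal F=1-o(1)$.

Perturbing the payoffs by $O(n^{-2})$ makes them strictly monotone without affecting (a) or (b).

**Reducing to few coverage vectors.** Let $x\in P_\alpha$ in the public game. Assign to each schedule a column and at most $s$ further centers that together contain it. Taking expectations gives
$$x_j\le y(\Gamma_j)+r_j,$$
where $y\ge0$ is a vector on the columns with total at most $\alpha$, and $r\ge0$ has total at most $\alpha s$.

Fix a band and put $R=\lceil M\ln^2n\rceil$. Let $\mathcal N$ be the set of nonnegative vectors on the columns whose entries are multiples of $1/R$ and whose total is at most $2\alpha$. Then
$$\ln|\mathcal N|\le2\alpha R\ln(n+1)=O(M\ln^5n).\tag{9}$$
Say that $y'\in\mathcal N$ *reaches* $j$ if $y'(\Gamma_j)\ge(1-3\gamma)d_j$.

Round the entries of $y$ independently and without bias to adjacent multiples of $1/R$. A center of the band with $y(\Gamma_j)\ge(1-2\gamma)d_j$ fails to be reached with probability $\exp(-\Omega(\ln^2n))$, by Chernoff's bound. The rounded total is at most $2\alpha$ with probability at least $1/2$. So some rounding $y'\in\mathcal N$ reaches all these centers. Any other served center has $r_j>\gamma/M$. Therefore
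$$\text{all but at most }\alpha sM/\gamma\text{ of the served centers in the band are reached by }y'.\tag{10}$$

For any $y'\in\mathcal N$, define
$$I(y')=\sum_{\text{columns }c}\ \ \sum_{t\in\text{band}:\ ty'_c\ge1-4\gamma}\frac1{t(t+1)}.$$
We have $\sum_{t\ge A}1/(t(t+1))\le1/A$ for every $A>0$, so $I(y')=O(\alpha)$. If $y'$ is a rounding of $y$, then $ty'_c\ge1-4\gamma$ implies $ty_c\ge1-5\gamma$. Since the bands are disjoint, the roundings of a single $y$, one for each band, satisfy
$$\sum_{\text{bands}}I(y')\le\frac{\alpha}{1-5\gamma}.\tag{11}$$

**The probability of reaching a center.** Fix $y'\in\mathcal N$ before generating the centers. By a union bound, a center $j$ joins a column with $y'_c\ge(1-4\gamma)d_j$ with probability at most $pI(y')/H$. If it is reached without joining such a column, then
$$\sum_{c\ne c'\in\Gamma_j}y'_cy'_{c'}=\sum_{c\in\Gamma_j}y'_c\big(y'(\Gamma_j)-y'_c\big)\ge\gamma d_j^2/2.$$
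Given $d_j$, the left side has expectation at most $(2\alpha pd_j)^2$. Markov's inequality yields
$$\Pr[y'\text{ reaches }j]\le\frac{pI(y')}H+\frac{8\alpha^2p^2}\gamma=p\Big(\frac{I(y')}H+o(1)\Big).\tag{12}$$
These events are independent across centers, and the right side is $o(1)$ uniformly over $\mathcal N$.

**Public value in Setting 1.** Choose $J$ so that $16\gamma\le\eta$. Here $H=(1-5\gamma)\ln n+o(1)$. For any $y'$ with $I(y')\le\alpha/(1-5\gamma)$, the bound (12) is at most $(1-6\gamma+o(1))p$.

By Hoeffding's inequality, such a $y'$ reaches at most $(1-5\gamma)pn$ centers, except with probability $\exp(-\Omega(p^2n))$. By (9), with probability $1-o(1)$ this holds for all such $y'$ at once. Also $\alpha sM/\gamma=o(pn)$. So (10) and (11) show that every $x\in P_\alpha$ serves fewer than $k$ ordinary centers. Every feasible $S$ contains at least $k$ of them, and (a) gives $\mathsf{OPT}_\alpha=o(1)$.

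**Public value in Setting 2.** Consider band $i$ and a fixed $y'\in\mathcal N$. By (12) and the choice of $q$, a region of this band has no reached center with probability at least
$$\exp\big(-(1+4\gamma)I(y')/H-o(1)\big).$$
Suppose that
$$(1+4\gamma)\,I(y')/H\le\big(1-(i+4)\gamma\big)\ln n.\tag{13}$$
Then the expected number of such regions is at least $n^{(i+4)\gamma-o(1)}=Mn^{3\gamma-o(1)}$. The regions are independent, so there are at least $Mn^{2\gamma}$ of them, except with probability $\exp(-\Omega(Mn^{2\gamma}))$. By (9), with probability $1-o(1)$ this holds for every band and every $y'$ satisfying (13).

Now suppose that $x\in P_\alpha$ serves a center in every region. Since $\alpha sM/\gamma=o(Mn^{2\gamma})$, statement (10) forces the rounding of $y$ in each band to violate (13). Using $H=\gamma\ln n+o(1)$ and (11), we obtain
$$\frac\alpha{1-5\gamma}\ \ge\ \frac{(\gamma-o(1))\ln^2n}{1+4\gamma}\sum_{i=1}^{J-5}\big(1-(i+4)\gamma\big)
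=\Big(\frac{(1-4\gamma)(1-5\gamma)}{2(1+4\gamma)}-o(1)\Big)\ln^2n.$$
For small enough $\gamma$, this contradicts $\alpha\le(\frac12-\eta)\ln^2n$. So every $x\in P_\alpha$ leaves some region without a served center, and (a) gives $\mathsf{OPT}_\alpha=o(1)$.

In either setting, fix from now on a public game that satisfies (8) and has $\mathsf{OPT}_\alpha=o(1)$.

**The planted game.** Choose a random set $S^*$ of ordinary centers. In Setting 1, include each one independently with probability $(1-3\gamma)p$. In Setting 2, choose one uniformly and independently from each ordinary cell. With probability $1-o(1)$, the set $S^*$ together with the decoy is feasible.

Create $n$ *hidden schedules*, placing each $j\in S^*$ in an independent, uniformly random choice of $\lceil nd_j\rceil$ of them. Add these schedules and their subsets to the public family. The uniform lottery over the hidden schedules meets every demand in $S^*$. By (b), the planted game has $\mathsf{OPT}_1=1-o(1)$ with probability $1-o(1)$.

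A given hidden schedule $E^*$ has independent intersections with the cells, each of size at most one. It contains $j$ with probability at most $(1+\gamma)(1-3\gamma)pd_j$, and it meets any given cell with probability at most $2n^{-\gamma}$.

**The oracles rarely reveal it.** Fix weights $w\ge0$, and let the weight of a cell be the largest weight of its centers. Call the $s$ heaviest cells *top*. Let $A$ be the sum of their weights and $b$ the least of their weights. Put $G=\sum_jpd_jw_j$, summed over the centers outside the top cells.

Take a best center from each top cell, together with the centers of the other cells that are alone in a uniformly random column. This is a public schedule. By (8), some public schedule therefore has weight at least $A+(1-\gamma)G$.

Let $X$ be $b$ times the number of top cells met by $E^*$, plus the weight of $E^*$ outside the top cells. Then
$$w(E^*)\le A-sb+X.$$
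The variable $X$ is a sum of independent terms in $[0,b]$. Since $(1+\gamma)^2(1-3\gamma)\le1-\gamma$,
$$(1+\gamma)\,\mathbb EX\le sb/2+(1-\gamma)G.$$
If $b=0$, then $E^*$ cannot beat the best public schedule. Otherwise we use $\mathbb Ee^{\gamma X/b}\le e^{\gamma(1+\gamma)\mathbb EX/b}$. The probability that $E^*$ beats the best public schedule is then at most
$$\Pr\big[X>(1+\gamma)\mathbb EX+sb/2\big]\le e^{-\gamma s/2}.\tag{14}$$

Let the planted oracle return the public oracle's answer whenever that answer is optimal. The regional oracle adds no information. In Setting 1 it returns a best singleton, and in Setting 2 it coincides with the best response oracle.

Fix the algorithm's random bits and consider its queries in the public game. They do not depend on the planting. Take $\kappa=\gamma/2$. By (14), the probability that any answer changes in the planted game is at most $n\exp(n^\kappa)e^{-\gamma s/2}=o(1)$. So the two output distributions differ by $o(1)$ in total variation.

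The function $\mathcal F$ is the same in both games. A successful output has $\mathcal F=o(1)$ in the public game, and has $\mathcal F\ge\eta-o(1)$ in all but an $o(1)$ fraction of the planted games. The algorithm therefore cannot succeed with probability $2/3$ on every game.

**The duality gap.** In the public game of Setting 1, let $\Lambda$ consist of $0$ and the demands, and put $g_j(d)=N_j(d)(U^d_j(d)-\frac12)$. Then $V_\alpha(g)<0$, because $\mathsf{OPT}_\alpha<1/2$.

In (3), open the decoy fully at level zero, and set $z_{j,d_j}=k/(n-1)\le(1-\gamma)p$ for every ordinary center. By (8), the uniform lottery over columns supplies the required coverage. The value of this solution is $(\frac12-o(1))e^{\lambda/2}>0$. Hence $W(g)>V_\alpha(g)$. ∎

### A.4 Proof of Proposition 1

Let $s=\lfloor n^{1/4}/2\rfloor$. Take $s^2$ regions of $4s^2$ ordinary centers each, and put the decoy in its own region. All ordinary demands are $1$, the cardinality bounds are vacuous, and the payoffs are those of A.3 with $\gamma=1/100$. A public schedule is a subset of one region together with at most $s$ further centers.

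A union of $\alpha\le n^{1/4}/5$ public schedules meets at most $\alpha(s+1)<(1-\gamma)s^2$ regions. Hence some ordinary region is met with probability less than $1-\gamma$, and (a) gives $\mathsf{OPT}_\alpha=o(1)$.

Plant one schedule $E^*$, with its subsets, that contains an independent uniform center of each ordinary region. By (b), the planted game has $\mathsf{OPT}_1=1-o(1)$.

Given weights $w\ge0$, let $A$ be the sum of the $s$ largest weights and $b$ the least of them. Let $G$ be the total weight of the remaining ordinary centers. Some public schedule has weight at least $A+G/s^2$. On the other hand,
$$w(E^*)\le A-sb+X,\qquad X=\sum_{j\in E^*}\min\{w_j,b\}.$$
Here $X$ is a sum of independent terms in $[0,b]$, with mean at most $(sb+G)/(4s^2)$. By the bound in (14), $E^*$ beats the best public schedule with probability at most $e^{-\gamma s/2}$. The indistinguishability argument of A.3 now applies with $\kappa=1/8$. ∎
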